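\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Transient workload of a threshold-dependent queue]{A Short Proof for the Transient Workload of a\\ Threshold-Dependent Compound Poisson Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a queue whose input is one compound Poisson process with negative drift below a fixed threshold, and another one above it. Boxma, Mandjes, Rutgers and Scheinhardt recently characterized the Laplace--Stieltjes transform of its workload at an independent exponential time, by means of exit probabilities, overshoot transforms and a linear system. We give a short proof of their theorem that assumes no fluctuation identities. A single balance equation has one unknown constant once it is inverted below the threshold, and a single substitution determines that constant. The result is a closed formula, from which we recover the original statement with all its coefficients. The initial workload and the job-size distributions are arbitrary, and the queue need not be stable.

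\medskip
\noindent{\sc Keywords.} Queueing theory $\circ$ threshold $\circ$ transient workload $\circ$ scale function
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper gives a simpler proof of the theorem of Boxma, Mandjes, Rutgers and Scheinhardt \cite[Theorem 1]{BMRS} on the transient workload of an M/G/1-type queue with a threshold. In this queue the service speed, the arrival rate and the job-size distribution all depend on which side of the threshold the workload lies.

The proof in \cite{BMRS} varies the initial workload and decomposes the path at passage times. We fix the initial workload and write down the balance equation for the distribution at an exponential time. Because all jumps are upward, the upper regime drops out when this equation is inverted below the threshold. Only the probability of an empty system then remains to be found, and it follows as it does in the ordinary M/G/1 queue.

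\subsubsection*{Model and objectives}
Let $Y_1$ and $Y_2$ be independent compound Poisson processes with drift. The process $Y_i$ has drift $r_i=-g_i<0$, arrival rate $\lambda_i>0$, and job sizes distributed as $B_i\geqslant0$. Its Laplace exponent is
\[
\varphi_i(\gamma):=\log\E\, e^{-\gamma Y_i(1)}=g_i\gamma-\lambda_i\bigl(1-\E\, e^{-\gamma B_i}\bigr),\qquad \gamma\geqslant0 .
\]
Fix a threshold $v>0$. The right-continuous workload process $V$ decreases at speed $g_1$ on $(0,v]$ and at speed $g_2$ on $(v,\infty)$, and it waits at $0$ for the next job. It receives the jobs of $Y_1$ when $V(t-)\leqslant v$, and those of $Y_2$ when $V(t-)>v$. We write $\Prob_x$ and $\E_x$ when $V(0)=x\geqslant 0$.

Let $T_\beta$ be an independent exponential time with rate $\beta>0$. The object of interest is the Laplace--Stieltjes transform (LST)
\[
\chi(x):=\E_x\, e^{-\alpha V(T_\beta)},\qquad \alpha>0 .
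\]
The function $\varphi_2$ is convex, vanishes at $0$ and tends to infinity, so $\varphi_2(\theta)=\beta$ has exactly one positive solution $\theta$. In \cite{BMRS} it is denoted by $\psi_2(\beta)$. We show that, for $\alpha\neq\theta$,
\begin{equation}\label{eq:main}
\chi(x)=\frac{\beta}{\beta-\varphi_2(\alpha)}\left(F(x,\alpha)-\frac{G(\alpha)}{G(\theta)}\,F(x,\theta)\right),
\end{equation}
with $F$ and $G$ the explicit functions in \eqref{eq:F}--\eqref{eq:G}. We then deduce the theorem of \cite{BMRS} in its original form. Neither result needs moments, densities or stability. The ruin model that is also studied in \cite{BMRS} is not considered here.

\subsubsection*{Motivation}
The argument of \cite{BMRS} draws on four outside results: the one-sided passage formula and the two-sided exit formula of fluctuation theory \cite[Chapter 8]{KYP}, an overshoot transform \cite[Lemma 6]{MRS}, and the transform of the process on the event that it is killed before it exits an interval \cite[Lemma 9]{MRS}. These are combined by a path decomposition in each regime, and the two remaining unknowns $\chi(0)$ and $\chi(v)$ are found from a linear system.

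Our proof of \eqref{eq:main} has none of these steps. It uses the compensation formula for Poisson arrivals, a geometric series, and the uniqueness of Laplace transforms. Passage times appear only afterwards, because the statement in \cite{BMRS} is phrased in terms of them. The identities needed at that point come from the same balance equation.

\subsubsection*{Related literature}
The two main devices that we use are known. The first is to invert a transform equation below the threshold, where the terms belonging to the upper regime carry no mass. For the \emph{stationary} workload this idea goes back, to our knowledge, to Gaver and Miller \cite{GM}. It was developed by Bekker and Boxma \cite{BB} and, with scale functions, by Bekker, Boxma and Resing \cite{BBR}. The second is to find the probability of an empty system by substituting the root of $\varphi(\gamma)=\beta$. This is the classical treatment of the transient M/G/1 queue by Tak\'acs \cite{TAK} and Bene\v{s} \cite{BEN}; see also \cite[Theorem 4.1]{DM}. Our contribution is to combine the two for the transient threshold model.

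The balance equation is Dynkin's formula for an exponential function, or equivalently a discounted form of the Kella--Whitt martingale \cite{KW}. That such martingales yield exit identities is also well known \cite{KP}.

Closed formulas exist for neighboring models. Pistorius \cite{PIS} found the resolvent of a reflected spectrally one-sided L\'evy process, which has the same shape as \eqref{eq:below} below. P\'erez and Yamazaki \cite[Section 3]{PY} found the resolvent when the two regimes differ only by an additional downward drift above the threshold, and in that case $F(\cdot,\theta)$ already occurs in their work. Noba and Yano \cite{NY} treat two different Laplace exponents, without reflection, by excursion theory. None of these results is used in our proofs.

\subsubsection*{Organization}
Section \ref{sec:prelim} constructs the scale function and proves the balance equation. In Section \ref{sec:queue} we prove \eqref{eq:main}, recover the formulation of \cite{BMRS}, and let $\beta\downarrow0$. Section \ref{sec:disc} comments on multiple thresholds.

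\section{Preliminaries}\label{sec:prelim}

For a measure $\mu$ on $[0,\infty)$ we write $\hat\mu(\gamma):=\int e^{-\gamma y}\mu(\dd y)$. A function on $[0,\infty)$ is identified with the measure of which it is the density. We rely on two textbook facts.
\begin{itemize}
\item[$\circ$] \emph{Uniqueness} \cite[\S XIII.1]{FEL}. Two measures on $[0,\infty)$ are equal if their transforms are finite and equal for all sufficiently large $\gamma$.
\item[$\circ$] \emph{Compensation} \cite[\S O.5]{BER}. Let $H(t,z)$ be predictable with $|H(t,z)|\leqslant e^{-\beta t}$. Then the sum of $H(t,z)$ over the arrival times $t$ and job sizes $z$ of $Y_i$ has mean $\lambda_i\,\E\int_0^\infty\!\int H(t,z)\,\Prob(B_i\in\dd z)\,\dd t$.
\end{itemize}

\subsection{The scale function}
Put $k_i(y):=\beta+\lambda_i\Prob(B_i>y)$ for $y\geqslant0$, so that
\begin{equation}\label{eq:k}
\varphi_i(\gamma)-\beta=\gamma\bigl(g_i-\hat k_i(\gamma)\bigr),\qquad\gamma>0 .
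\end{equation}
With $k_1^{*0}$ the unit mass at $0$, define
\[
w:=\sum_{n=0}^\infty g_1^{-n-1}k_1^{*n},\qquad W(y):=w([0,y]),
\]
and let $W(y):=0$ for $y<0$. If $\gamma>(\beta+\lambda_1)/g_1$, then $\hat k_1(\gamma)<g_1$, and summing the geometric series gives
\begin{equation}\label{eq:W}
\hat w(\gamma)=\frac{1}{g_1-\hat k_1(\gamma)},\qquad
\hat W(\gamma)=\frac{\hat w(\gamma)}{\gamma}=\frac1{\varphi_1(\gamma)-\beta}.
\end{equation}
In particular $W$ is finite. It is nondecreasing and right-continuous, with $W(0)=1/g_1>0$. By \eqref{eq:W} it is the usual scale function of $Y_1$, denoted by $W_1^{(\beta)}$ in \cite{BMRS}.

\subsection{The balance equation}
For a stopping time $\rho$, consider the finite measure
\[
m(\dd y):=\E_x\int_0^\rho e^{-\beta t}\,\mathbf 1_{\{V(t)\in\dd y\}}\,\dd t
=\frac1\beta\,\Prob_x\bigl(V(T_\beta)\in\dd y,\ T_\beta<\rho\bigr).
\]
Let $m_1$ and $m_2$ be its restrictions to $[0,v]$ and $(v,\infty)$, and put $c:=g_1m(\{0\})$. Any expression with a factor $e^{-\beta\rho}$ is read as $0$ on $\{\rho=\infty\}$.

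\begin{lemma}\label{lem:balance}
For $x\geqslant0$ and $\gamma>0$,
\begin{equation}\label{eq:balance}
(\varphi_1(\gamma)-\beta)\,\hat m_1(\gamma)+(\varphi_2(\gamma)-\beta)\,\hat m_2(\gamma)
=c\gamma-e^{-\gamma x}+\E_x\,e^{-\beta\rho-\gamma V(\rho)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $X(t):=e^{-\beta t-\gamma V(t)}$. Between arrivals, in regime $i$, the process $X$ has derivative $(g_i\gamma\mathbf 1_{\{V(t)>0\}}-\beta)X(t)$. A job of size $z$ changes it by $(e^{-\gamma z}-1)X(t-)$. Add up these changes over $(0,\rho]$ and take expectations. As $X(t)\leqslant e^{-\beta t}$, compensation replaces the jumps by the rate $-\lambda_i(1-\E\, e^{-\gamma B_i})X(t)$. The total rate is therefore $(\varphi_i(\gamma)-\beta-g_1\gamma\mathbf 1_{\{V(t)=0\}})X(t)$, and its expected integral over $(0,\rho]$ equals $\E_xX(\rho)-e^{-\gamma x}$. This is \eqref{eq:balance}.
\end{proof}

\section{Threshold-based queueing}\label{sec:queue}

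\subsection{The workload transform}\label{sec:closed}
For $x\geqslant0$ and $\gamma>0$, define
\begin{align}
K(x,\gamma)&:=\int_0^v e^{-\gamma y}\,W(y-x)\,\dd y,\notag\\
F(x,\gamma)&:=e^{-\gamma x}+\bigl(\varphi_2(\gamma)-\varphi_1(\gamma)\bigr)K(x,\gamma),\label{eq:F}\\
G(\gamma)&:=\gamma+\bigl(\varphi_2(\gamma)-\varphi_1(\gamma)\bigr)\int_{[0,v]}e^{-\gamma y}\,w(\dd y).\label{eq:G}
\end{align}
Note that $F(x,\gamma)=e^{-\gamma x}$ for $x\geqslant v$.

\begin{theorem}\label{thm:closed}
Let $x\geqslant0$ and $\alpha,\beta>0$. Then $G(\theta)>0$, and $\chi(x)$ is given by \eqref{eq:main} if $\alpha\neq\theta$, and by the limit of \eqref{eq:main} if $\alpha=\theta$.
\end{theorem}

\begin{proof}
Take $\rho=\infty$ in Lemma \ref{lem:balance}. Then $\beta m$ is the distribution of $V(T_\beta)$, and the last term of \eqref{eq:balance} vanishes.

Multiply \eqref{eq:balance} by $\hat W(\gamma)$. By \eqref{eq:k} and \eqref{eq:W}, for large $\gamma$,
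\[
\hat m_1+\hat w\,(g_2-\hat k_2)\,\hat m_2=c\,\hat w-e^{-\gamma x}\,\hat W .
\]
Uniqueness turns this into the equality of measures
\[
m_1+g_2\,w*m_2+W(\cdot-x)=c\,w+w*k_2*m_2 .
\]
Since $m_2$ is concentrated on $(v,\infty)$, so are both convolutions. Hence
\begin{equation}\label{eq:below}
m_1(\dd y)=c\,w(\dd y)-W(y-x)\,\dd y\qquad\text{on }[0,v].
\end{equation}

Now substitute $\hat m_2=\hat m-\hat m_1$ in \eqref{eq:balance}, and use \eqref{eq:below}. For every $\gamma>0$,
\begin{equation}\label{eq:key}
\begin{aligned}
(\varphi_2(\gamma)-\beta)\,\hat m(\gamma)
&=c\gamma-e^{-\gamma x}+\bigl(\varphi_2(\gamma)-\varphi_1(\gamma)\bigr)\hat m_1(\gamma)\\
&=c\,G(\gamma)-F(x,\gamma).
\end{aligned}
\end{equation}
At $\gamma=\theta$ the left-hand side is zero, so $c\,G(\theta)=F(x,\theta)$. For $x=v$ the right-hand side of this identity is $e^{-\theta v}>0$. As $c\geqslant0$ and $G$ does not depend on $x$, it follows that $G(\theta)>0$. Thus $c=F(x,\theta)/G(\theta)$ for every $x$, and \eqref{eq:key} at $\gamma=\alpha$ gives \eqref{eq:main}, because $\chi(x)=\beta\hat m(\alpha)$. Finally, $\hat m$ is continuous at $\theta$.
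\end{proof}

\begin{remark}
The proof also identifies the distribution of $V(T_\beta)$ on $[0,v]$, through \eqref{eq:below}. In particular,
\[
\Prob_x\bigl(V(T_\beta)=0\bigr)=\frac{\beta\,F(x,\theta)}{g_1\,G(\theta)} .
\]
If $\varphi_1=\varphi_2$, then $F(x,\gamma)=e^{-\gamma x}$ and $G(\gamma)=\gamma$, and \eqref{eq:main} is the classical formula \cite[Theorem 4.1]{DM}. If $B_1$ is of phase-type, then $\hat W$ is rational, so $W$ is an exponential polynomial and the integrals in $F$ and $G$ are elementary. \hfill$\Diamond$
\end{remark}

\subsection{Recovering the decomposition}\label{sec:decomp}
Theorem \ref{thm:closed} determines $\chi$ completely. We now rewrite it in the form given in \cite{BMRS}. In this subsection $\rho:=\inf\{t\geqslant0:V(t)\notin(0,v]\}$, and
\begin{align*}
\delta_-(x)&:=\E_x\bigl[e^{-\beta\rho};\,V(\rho)=0\bigr],\\
\tilde\eta(x,\gamma)&:=\E_x\bigl[e^{-\beta\rho-\gamma(V(\rho)-v)};\,V(\rho)>v\bigr],\\
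\delta_\star(x,\gamma)&:=\E_x\bigl[e^{-\gamma V(T_\beta)};\,T_\beta<\rho\bigr].
\end{align*}
For $x\in[0,v]$ we have $V=x+Y_1$ up to time $\rho$. These are then the quantities $\delta_{1,-}(x,v-x,\beta)$, $\tilde\eta_1(x,v-x,\gamma,\beta)$ and $\delta_{1,\star}(x,v-x,\gamma,\beta)$ of \cite{BMRS}. For $x>v$ we have $\rho=0$, so that $\delta_-(x)=\delta_\star(x,\gamma)=0$ and $\tilde\eta(x,\gamma)=e^{-\gamma(x-v)}$. The following identities are known, but they follow quickly from Lemma \ref{lem:balance}.

\begin{lemma}\label{lem:exit}
For $x\geqslant0$ and $\gamma>0$,
\begin{gather}
\delta_-(x)=\frac{W(v-x)}{W(v)},\qquad
\delta_\star(x,\gamma)=\beta\bigl(\delta_-(x)K(0,\gamma)-K(x,\gamma)\bigr),\label{eq:exit1}\\
e^{-\gamma v}\,\tilde\eta(x,\gamma)=e^{-\gamma x}-\delta_-(x)+\frac{\varphi_1(\gamma)-\beta}{\beta}\,\delta_\star(x,\gamma).\label{eq:exit2}
\end{gather}
\end{lemma}

\begin{proof}
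For the present $\rho$, the measure $m$ is concentrated on $(0,v]$. So $c=0$, $m_2=0$ and $\beta\hat m(\gamma)=\delta_\star(x,\gamma)$, and \eqref{eq:balance} is \eqref{eq:exit2}. Multiplying \eqref{eq:balance} by $\hat W(\gamma)$ and inverting as before, we see that $m$ has density
\[
u(y)=\E_x\bigl[e^{-\beta\rho}\,W(y-V(\rho))\bigr]-W(y-x).
\]
On $[0,v]$ this equals $\delta_-(x)W(y)-W(y-x)$, which gives the formula for $\delta_\star$. The function $u$ is right-continuous by dominated convergence, and it vanishes almost everywhere on $(v,\infty)$. Hence $u(v)=0$, which gives the formula for $\delta_-$.
\end{proof}

Put $q:=\lambda_1/(\lambda_1+\beta)$ and, for $\alpha\neq\theta$,
\[
\kappa:=\frac{\beta}{\beta-\varphi_2(\alpha)},\qquad
R(x):=\delta_\star(x,\alpha)+\kappa\, e^{-\alpha v}\bigl(\tilde\eta(x,\alpha)-\tilde\eta(x,\theta)\bigr).
\]
Splitting the expectations according to whether $B_1\leqslant v$ or $B_1>v$ shows that
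\[
\boldsymbol P:=\begin{pmatrix} q\,\E\,\delta_-(B_1)& q\,\E\,\tilde\eta(B_1,\theta)\\ \delta_-(v)&\tilde\eta(v,\theta)\end{pmatrix},
\qquad
\boldsymbol b:=\begin{pmatrix}1-q+q\,\E\, R(B_1)\\ R(v)\end{pmatrix}
\]
are, entry by entry, the matrix and the vector of \cite[Subsection 5.2]{BMRS}. Likewise, the cases $x>v$ and $x\leqslant v$ of \eqref{eq:decomp} below are the two formulas of \cite[Proposition 1]{BMRS}. The next result is therefore \cite[Theorem 1]{BMRS}.

\begin{theorem}[Boxma, Mandjes, Rutgers and Scheinhardt]\label{thm:BMRS}
For $x\geqslant0$ and $\alpha,\beta>0$,
\begin{equation}\label{eq:decomp}
\chi(x)=\delta_-(x)\,\chi(0)+\tilde\eta(x,\theta)\,\chi(v)+R(x).
\end{equation}
The matrix $\boldsymbol I-\boldsymbol P$ is invertible, and $(\chi(0),\chi(v))^\top=(\boldsymbol I-\boldsymbol P)^{-1}\boldsymbol b$. At $\alpha=\theta$, the function $R$ is understood as its limit.
\end{theorem}

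\begin{proof}
Let $\alpha\neq\theta$. By Theorem \ref{thm:closed}, $\chi(x)=\kappa F(x,\alpha)-aF(x,\theta)$, where $a$ does not depend on $x$. Taking $x=v$ gives $ae^{-\theta v}=\kappa e^{-\alpha v}-\chi(v)$. By \eqref{eq:F} and Lemma \ref{lem:exit},
\[
F(x,\gamma)-\delta_-(x)F(0,\gamma)=e^{-\gamma v}\,\tilde\eta(x,\gamma)+\frac{\beta-\varphi_2(\gamma)}{\beta}\,\delta_\star(x,\gamma).
\]
Applying this with $\gamma=\alpha$ and with $\gamma=\theta$ yields
\[
\chi(x)-\delta_-(x)\chi(0)=\delta_\star(x,\alpha)+\kappa e^{-\alpha v}\,\tilde\eta(x,\alpha)-ae^{-\theta v}\,\tilde\eta(x,\theta),
\]
which is \eqref{eq:decomp}. In turn, \eqref{eq:decomp} shows that $|R|\leqslant1$ and that $R(x)$ has a limit as $\alpha\to\theta$, so the case $\alpha=\theta$ is covered too.

The linear system is read off as in \cite{BMRS}. Its second row is \eqref{eq:decomp} at $x=v$. An empty queue stays empty until the first job arrives, so $\chi(0)=1-q+q\,\E\,\chi(B_1)$, and inserting \eqref{eq:decomp} gives the first row. Finally, $\delta_-(x)+\tilde\eta(x,\theta)\leqslant\E_x\,e^{-\beta\rho}\leqslant1$. The last inequality is strict for $x=v$, since then $\rho>0$. As $q<1$, both rows of the nonnegative matrix $\boldsymbol P$ sum to less than one, and $\boldsymbol I-\boldsymbol P$ is invertible.
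\end{proof}

\subsection{Stationary limit}
As a check on the closed formula, we let $\beta\downarrow0$. The outcome is the stationary LST of \cite[Subsection 4.2]{BBR}, which is rederived in \cite[Appendix B]{BMRS} by expanding the solution of the linear system. Write $w_0$, $W_0$ and $G_0$ for $w$, $W$ and $G$ at $\beta=0$.

\begin{corollary}
Assume that $\E\, B_1<\infty$ and $\varphi_2'(0)>0$. Then $D:=1+(\varphi_2'(0)-\varphi_1'(0))W_0(v)$ is positive, and for $x\geqslant0$ and $\alpha>0$,
\[
\lim_{\beta\downarrow0}\chi(x)=\frac{\varphi_2'(0)}{D}\,\frac{G_0(\alpha)}{\varphi_2(\alpha)} .
\]
\end{corollary}

\begin{proof}
As $\beta\downarrow0$, we have $\theta\to0$ and $\beta/\theta\to\varphi_2'(0)$. By dominated convergence in the series, $w$ decreases to $w_0$ on $[0,v]$. Hence $F(x,\alpha)$ stays bounded, $F(x,\theta)\to1$, $G(\alpha)\to G_0(\alpha)$ and $G(\theta)/\theta\to D$. With $c=F(x,\theta)/G(\theta)$ it follows that $\beta c\,G(\theta)/\theta\to\varphi_2'(0)>0$. Since $\beta c=g_1\Prob_x(V(T_\beta)=0)\in[0,g_1]$, this forces $D>0$ and $\beta c\to\varphi_2'(0)/D$. Now pass to the limit in \eqref{eq:main}.
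\end{proof}

\section{Concluding remarks}\label{sec:disc}

The proof of Theorem \ref{thm:closed} never follows the workload across the threshold, and for that reason it also applies to multiple thresholds, a direction suggested in \cite[Section 7]{BMRS}. Let $0<v_1<\dots<v_{n-1}$ divide $[0,\infty)$ into intervals $I_1,\dots,I_n$, closed on the right, and let a compound Poisson process $Y_j$ with negative drift drive the queue on $I_j$. Define $w_j$ and $W_j$ from $Y_j$ as in Section \ref{sec:prelim}. The left-hand side of \eqref{eq:balance} now has one term for each interval. Taking $\rho=\infty$, multiplying by $\hat W_j$ and inverting gives
\[
m_j=c\,w_j-W_j(\cdot-x)-\sum_{i<j}w_j*(g_im_i-k_i*m_i)\qquad\text{on }I_j .
\]
For $j<n$, this recursion yields $m_j=c\,\mu_j-\nu_j^x$ with explicit finite signed measures on $I_j$. Here $\mu_j$ does not depend on $x$, and $\nu_j^x=0$ for $x\geqslant v_{n-1}$. The rest of the proof is unchanged. Thus \eqref{eq:main} holds with $\varphi_n$ in place of $\varphi_2$, with $\varphi_n(\theta)=\beta$, and with
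\[
F(x,\gamma)=e^{-\gamma x}+\sum_{j<n}\bigl(\varphi_n(\gamma)-\varphi_j(\gamma)\bigr)\hat\nu_j^{\,x}(\gamma),\qquad
G(\gamma)=\gamma+\sum_{j<n}\bigl(\varphi_n(\gamma)-\varphi_j(\gamma)\bigr)\hat\mu_j(\gamma).
\]

The other extension raised in \cite{BMRS} is to general spectrally positive L\'evy input. When the paths have unbounded variation, the process must first be defined at the threshold and its balance equation justified. We have not addressed that case.

\end{document}
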